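# Sharp Generalization Beyond Kernels for Shallow Networks with Gated Channel Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression on the unit sphere in $\mathbb R^d$ by a two-layer network with covariance channel attention. Existing analyses reduce networks with a fixed attention matrix to kernel methods. We show that multiplying two outputs of such a matrix gives a provably stronger learner. Fix an even degree $k\ge4$ and any $J$ with $k\le J\le d$. A network of width $d^{\mathcal O(J)}$, trained by perturbed gradient descent with weight decay, has excess risk
$$\tilde{\mathcal O}\Big(\sqrt{J(d/J)^{k/2}/n}\Big)$$
over every degree-$k$ polynomial of bounded variation norm, where $n$ is the sample size. This class contains the degree-$k$ truncations of norm-bounded two-layer networks with arbitrarily many neurons, and the bounded labels may follow any distribution. The sample complexity decreases from $d^{k/2}$ at polynomial width to $d$ at exponential width. Every kernel method needs about $d^k$ samples, and so does the same network at polynomial width when its attention matrix is removed. We also prove a lower bound for all estimators of degree $J$ in the labels, which matches our rate in $n$, $d$ and $J$ up to a factor $\sqrt{\log d}$.

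## 1. Introduction

Channel attention mixes the hidden units of a network according to their covariance [1]. Yang [24] analyzed a two-layer neural network (NN) with this mechanism and found that its attention matrix is a spectral filter: gradient descent (GD) performs kernel regression with the eigenvalues of the original kernel cubed. The resulting rate is minimax optimal on an interpolation space. However, kernel GD attains the same rate, as Yang and Li [26] point out. This leaves open the question behind that work: *can channel attention make a trained network generalize better than every kernel method, and by how much?*

A natural test is the class of two-layer networks with bounded total output weight. Empirical risk minimization learns this class at the rate $\tilde{\mathcal O}(\sqrt{d/n})$, but no efficient implementation is known [3, 6]. Kernel methods need about $d^k$ samples to learn even its degree-$k$ component [13].

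**Summary of Contributions.** We keep the covariance form of the attention matrix in [24], compute it without labels, and hold it fixed. We then multiply two of its outputs channel by channel.

1. The trained network competes with the whole degree-$k$ variation class at the rate $\sqrt{J(d/J)^{k/2}\log d/n}$, in time $d^{\mathcal O(J)}$ (Theorem 1).
2. No estimator of degree $J$ in the labels improves this rate by more than $\sqrt{\log d}$, until $n$ is so large that ordinary least squares takes over (Theorem 3).
3. Both ingredients matter. Kernel methods need about $d^k$ samples whatever attention matrix they use (Theorem 3). At polynomial width, so does the product gate without the attention matrix (Theorem 4).

**Novelty and Differences from Existing Works.** The sample size $d^{k/2}$ was known for sums of a few ridge polynomials [9] and for models with a bounded number of relevant directions [10, 11, 16, 17]. To our knowledge, ours is the first guarantee below $d^{k/2}$ in subexponential time for the full variation class, and the first with a matching low-degree estimation bound. We assume nothing about the number or geometry of the target's neurons, and we never recover them. The proof connects channel attention to the Kikuchi hierarchy for tensor problems [14, 23]. Section D gives the origins of the ideas used.

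Section 2 describes the setup and Section 3 states the results. In the appendix, Section A specifies the training, Section B outlines the proof, and Sections C and E contain the tools and complete proofs.

**Notations.** The even integer $k\ge4$ is fixed. Constants, including those in $\lesssim$ and $\asymp$, depend only on $k$ and the tail constant $K_0$ in (1), and $d$ exceeds such a constant. The uniform distribution on $\mathbb S^{d-1}$ is $\omega$. For functions, $\|\cdot\|$ and $\|\cdot\|_P$ are the norms of $L^2(\omega)$ and $L^2(P)$. For matrices, $\|\cdot\|_2$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. We write $[z]_b$ for $z$ clipped to $[-b,b]$.

The space $\mathcal H_j$ of degree-$j$ spherical harmonics has dimension $D_j\le d^j$. Its Gegenbauer polynomial $G_j$ satisfies $G_j(1)=1$. We set $\phi_j=\sqrt{D_j}\,G_j$, so that $\|\phi_j(u^\top\cdot)\|=1$ for unit $u$.

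## 2. Problem Setup

### 2.1. Two-Layer Neural Network

The data $\{(x_i,y_i)\}_{i=1}^n$ are i.i.d., with $x_i\sim P$ on $\mathbb S^{d-1}$ and $|y_i|\le1$. The target is $f^*(x)=\mathbb E[y\mid x]$. We assume that
$$P\big(\sqrt d\,|w^\top x|>t\big)\le2e^{-t^2/K_0^2}\qquad\text{for all unit }w\text{ and }t>0,\tag{1}$$
with $K_0$ large enough that $\omega$ also satisfies (1). Let $\chi\ge1$ be any number such that
$$\|q\|_P^2\le\chi\|q\|^2\qquad\text{for all }q\in\mathcal H_\ell,\ \ell\le k.\tag{2}$$
One can take $\chi=1$ for $P=\omega$, or $\chi=\sup dP/d\omega$ when a bounded density exists. Neither symmetry nor a density is required.

Fix an integer $J$ with $k\le J\le d$. Draw the first-layer weights $\mathbf W=\{w_r\}_{r=1}^m$ and the reference sample $\mathbf Q=\{q_i\}_{i=1}^N$ independently from $\omega$. The attention matrix is
$$\mathbf A=\frac{\psi(\mathbf W,\mathbf Q)\psi(\mathbf W,\mathbf Q)^\top}{Nm},\qquad\psi=D_JG_J+D_{J+1}G_{J+1},$$
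where $\psi(\mathbf W,\mathbf Q)$ has entries $\psi(w_r^\top q_i)$. This is the formula of [24] with $\psi$ in place of the ReLU.

The channel activations are $\sigma_\ell=[\phi_\ell]_\tau$ for $0\le\ell\le k$, where $\tau=C_\tau\log^{k/2}d$ and $C_\tau$ is a large constant. The network with $H=2(k+1)m$ heads is
$$f(\mathbf V,x)=\sum_{h=1}^H\sum_{\ell=0}^k\gamma_\ell\sum_{r=1}^m(\mathbf Aa_{\ell h})_r\,(\mathbf Ab_{\ell h})_r\,\sigma_\ell(w_r^\top x),\qquad\gamma_\ell=(d/J)^{\ell/2}.\tag{3}$$
Column $h$ of the trainable matrix $\mathbf V\in\mathbb R^{H\times H}$ stacks the vectors $a_{\ell h},b_{\ell h}\in\mathbb R^m$. In [24], channel $r$ has weight proportional to $(\mathbf Aa)_r$. In (3), that weight is gated by a second attention output.

### 2.2. Target Functions and the Critical Rate

The *variation norm* of a polynomial $g$ of degree at most $k$ on the sphere is
$$\|g\|_{\mathcal V}=\inf\Big\{\sum_j|c_j|:\ g(x)=\sum_jc_j\phi_{\ell_j}(u_j^\top x),\ \ell_j\le k,\ u_j\in\mathbb S^{d-1}\Big\},$$
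where the sum may have any finite length. We define
$$n_J=J\,(d/J)^{k/2},\qquad\varepsilon_n^2=\sqrt{\frac{\chi\,n_J\log d}{n}}.$$
The quantity $n_J$ is of order $d^{k/2}$ at $J=k$ and equals $d$ at $J=d$.

## 3. Main Results

Let $\widehat f=f(\widehat{\mathbf V},\cdot)$ be the output of Algorithm 1 in Section A, which is GD on the squared loss with weight decay $\lambda$ and small periodic perturbations.

**Theorem 1.** *Suppose (1) and (2) hold, and*
$$\chi\,n_J\log^{k+1}d\le n\le d^{2k},\qquad m,N\ge d^{2J+8k}.\tag{4}$$
*Let $\lambda=C_1\varepsilon_n^2$ for a sufficiently large constant $C_1$. Then Algorithm 1 takes a number of steps polynomial in $m$, and*
$$\mathbb E\big\|[\widehat f]_1-f^*\big\|_P^2\le\inf_{\deg g\le k}\Big\{\|g-f^*\|_P^2+C\|g\|_{\mathcal V}\,\varepsilon_n^2\Big\}+\frac Cn.\tag{5}$$
*The expectation is over the data, $\mathbf W$, $\mathbf Q$ and the perturbations.*

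The leading constant in (5) is one, and $f^*$ is arbitrary. The next statement applies it to two-layer targets of any width, including ReLU networks.

**Corollary 2.** *Let $P=\omega$ and assume (4) with $\chi=1$. Let $f^*(x)=\sum_jc_j\varphi_j(\sqrt d\,u_j^\top x)$, where the $u_j$ are unit vectors, $\sum_j|c_j|\le1$, and each $\varphi_j$ is $1$-Lipschitz with $|\varphi_j(0)|\le1$. In place of $|y|\le1$, suppose that $y-f^*(x)$ has sub-Gaussian norm at most $K_0$. Train on the labels $[y_i]_b/b$, where $b=C\sqrt{\log d}$. Then*
$$\mathbb E\big\|b[\widehat f]_1-f^*\big\|^2\le\|\Pi_{>k}f^*\|^2+C\log d\,\sqrt{n_J/n},$$
*where $\Pi_{>k}$ projects onto the harmonics of degree above $k$. Moreover, $\|\Pi_{>k}f^*\|^2\le1/k$.*

**Optimality of the Risk Bound.** An estimator has *degree $J$* if each of its predictions is a polynomial of degree at most $J$ in $y_1,\dots,y_n$. The coefficients may depend arbitrarily on the training inputs, the test point, unlabeled data and independent randomness. Kernel ridge regression and kernel GD have degree one whenever the kernel and the tuning do not use the labels. In particular, the kernel iterate to which [24] reduces its network has degree one.

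Let $B=1/(2\tau)$, and consider the class
$$\mathcal F=\Big\{\sum_jc_j\sigma_k(u_j^\top\cdot):\ \sum_j|c_j|\le B,\ u_j\in\mathbb S^{d-1}\Big\}.$$
Its members are bounded by $1/2$.

**Theorem 3.** *Let $P=\omega$ and $y\in\{-1,1\}$.*

*(a) For $1\le J\le d$, every estimator $\widehat g$ of degree $J$ satisfies*
$$\sup_{f^*\in\mathcal F}\mathbb E\|\widehat g-f^*\|^2\gtrsim\min\Big\{B^2,\ B\sqrt{n_J/n},\ d^k/n\Big\}.$$

*(b) For estimators of degree one, the lower bound improves to $\min\{B^2,d^k/n\}$.*

*(c) Under the conditions of Theorem 1 with $\chi=1$,*
$$\sup_{f^*\in\mathcal F}\mathbb E\big\|[\widehat f]_1-f^*\big\|^2\lesssim B\sqrt{n_J\log d/n}.$$
*The unclipped output satisfies the same bound for $\mathbb E\min\{1,\|\widehat f-f^*\|^2\}$.*

For $n_J\log^{k+1}d\le n\le d^{2k}/n_J$, parts (a) and (c) differ only by a factor of order $\sqrt{\log d}$. Beyond this range, the rate $d^k/n$ of unstructured polynomial regression [25] becomes the relevant one.

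Degree $J$ is the customary proxy for running time $\exp(\tilde{\mathcal O}(J))$ [21]. That correspondence is conjectural, and we do not claim that the trained network is itself a low-degree estimator. Theorem 3 is unconditional as stated.

**The Advantage of Channel Attention.** Part (b) shows that no label-free attention matrix can produce the gain in the kernel regime. The next theorem shows that the gate alone does not produce it either.

**Theorem 4.** *Replace $\mathbf A$ by the identity in (3), and run Algorithm 1 with any $\lambda\in(0,1]$ and $m\ge d^{2J+8k}$. Let $P=\omega$ and $f^*=B\sigma_k(u^\top\cdot)$ for a fixed unit vector $u$. If $n\le d^{-\delta}(d/\log m)^k$ for a fixed $\delta>0$, then with probability $1-o(1)$ as $d\to\infty$,*
$$\|\widehat f-f^*\|^2\ge(1-o(1))\|f^*\|^2.$$

For example, take $k=4$ and ignore logarithmic factors. At polynomial width, the gated attention network needs $d^2$ samples, whereas kernel methods and the network without $\mathbf A$ need $d^{4-o(1)}$. At width $\exp(\tilde{\mathcal O}(\sqrt d))$, it needs $d^{3/2}$ samples.

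**Table 1.** Samples needed to learn structure of even degree $k$ under isotropic spherical or Gaussian inputs, up to logarithmic factors.

| Work | Targets | Method | Time | Samples |
|---|---|---|---|---|
| [13, 25] | All polynomials | Kernel regression, with degree selection in [25] | Polynomial | $d^k$ |
| [9] | Sums of a few ridge polynomials | Quadratic model on random features | Polynomial | $d^{k/2}$ |
| [10, 11, 16, 17] | Boundedly many directions | Recovery of the directions | Polynomial | $d^{k/2}$ |
| [3, 6] | Variation ball | Empirical risk minimization | Exponential | $d$ |
| Theorem 1 | Variation ball, arbitrary bounded labels | Perturbed GD on (3) | $d^{\mathcal O(J)}$ | $J(d/J)^{k/2}$ |

## 4. Conclusion

Used linearly, a fixed attention matrix reweights the eigenvalues of a kernel. Followed by a product gate, it lets a trained network exchange width for samples at the rate given by the low-degree lower bound.

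The result uses Gegenbauer channels and a frozen first layer, and the polynomial exponents in the running time are large. We do not prove it for ReLU channels or softmax attention. An odd top degree is covered only by rounding up to the next even degree.

## Appendix A. Training by Gradient Descent

Write $L(f)=\mathbb E(f(x)-y)^2$, and let $L_n(f)$ be its empirical version. The training objective is
$$F(\mathbf V)=\tfrac12L_n\big(f(\mathbf V,\cdot)\big)+\lambda\Omega(\mathbf V),\qquad\Omega(\mathbf V)=\tfrac12\|\mathbf V\|_{\rm F}^2.$$
Set $\Gamma=\max\{H,\lceil1/\lambda\rceil\}$. The exponents below are not optimized.

**Algorithm 1.** Training the network (3).

1. Set $\mathbf V=0$, $\eta=\Gamma^{-5}$ and $T=\Gamma^7$.
2. Repeat for $\Gamma^{24}$ rounds:
   - Add an independent uniform variable on $[-\Gamma^{-33},\Gamma^{-33}]$ to every entry of $\mathbf V$.
   - Perform $T$ steps of $\mathbf V\leftarrow\mathbf V-\eta\nabla F(\mathbf V)$.
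3. Return the last iterate $\widehat{\mathbf V}$.

## Appendix B. Roadmap of Proofs

### B.1. The Attention Operators

Let $Y(w)\in\mathbb R^D$ list orthonormal bases of $\mathcal H_J$ and $\mathcal H_{J+1}$, where $D=D_J+D_{J+1}\le2d^{J+1}$. The addition formula gives $\psi(w^\top q)=Y(w)^\top Y(q)$ and $\|Y(w)\|_2^2=D$. Define
$$\mathbf T_\ell(x)=\int Y(w)Y(w)^\top\sigma_\ell(w^\top x)\,d\omega(w),$$
and let $\widehat{\mathbf T}_\ell(x)$ be the corresponding average over $w_1,\dots,w_m$. Note that $\|\mathbf T_\ell(x)\|_2\le\tau$. Under (4), for every $x$,
$$\mathbb E_{\mathbf W}\|\widehat{\mathbf T}_\ell(x)-\mathbf T_\ell(x)\|_{\rm F}^2\le D^2/m\le d^{-7k}.\tag{6}$$

Let $\mathbf U\in\mathbb R^{m\times D}$ have rows $Y(w_r)^\top/\sqrt m$. Put $\boldsymbol\Sigma=N^{-1}\sum_iY(q_i)Y(q_i)^\top$ and $\mathbf R=\mathbf U\boldsymbol\Sigma$. Then $\mathbf A=\mathbf U\mathbf R^\top$, and (3) becomes
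$$f(\mathbf V,x)=\sum_{\ell=0}^k\gamma_\ell\langle\mathbf M_\ell,\widehat{\mathbf T}_\ell(x)\rangle,\qquad\mathbf M_\ell=\mathbf R^\top\Big(\sum_ha_{\ell h}b_{\ell h}^\top\Big)\mathbf R.\tag{7}$$

Let $\mathcal E$ be the event that the spectra of $\mathbf U^\top\mathbf U$ and $\boldsymbol\Sigma$ lie in $[1/2,2]$. Markov's inequality for their squared Frobenius distances to the identity gives
$$\Pr[\mathcal E^c]\le4D^2/m+4D^2/N\le8d^{-7k}.$$
On $\mathcal E$, we have $\|\mathbf A\|_2\le4$, and the spectrum of $\mathbf R^\top\mathbf R$ lies in $[1/8,8]$. Hence
$$\sum_\ell\|\mathbf M_\ell\|_*\le8\,\Omega(\mathbf V).\tag{8}$$
Conversely, on $\mathcal E$ every tuple $(\mathbf M_\ell)$ arises from some $\mathbf V$ with
$$\Omega(\mathbf V)\le8\sum_\ell\|\mathbf M_\ell\|_*.\tag{9}$$
To see this, take the singular value decomposition of $(\mathbf R^+)^\top\mathbf M_\ell\mathbf R^+$, where $\mathbf R^+$ is the pseudoinverse. Assign each pair of singular vectors to one head, scaling both by the square root of the singular value.

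### B.2. Key Results and Proof Strategy

By (8) and (9), weight decay acts as a nuclear norm penalty. Theorem 1 follows from three statements about this penalty. Theorems 5 and 6 are under the assumptions of Theorem 1.

**Theorem 5 (Representation).** *For every polynomial $g$ of degree at most $k$, there are deterministic matrices $\mathbf M_\ell$ with $\sum_\ell\|\mathbf M_\ell\|_*\lesssim\|g\|_{\mathcal V}$ such that $\tilde g=\sum_\ell\gamma_\ell\langle\mathbf M_\ell,\widehat{\mathbf T}_\ell(\cdot)\rangle$ satisfies*
$$\big(\mathbb E\|\tilde g-g\|_P^2\big)^{1/2}\lesssim d^{-3k}\|g\|_{\mathcal V}.$$

**Theorem 6 (Generalization).** *Let*
$$\Delta_n=\sup_{\Omega(\mathbf V)\le1/\lambda}\Big\{(L-L_n)\big([f(\mathbf V,\cdot)]_1\big)-2\lambda\Omega(\mathbf V)\Big\}.$$
*Then $\mathbb E[\Delta_n\mathbb 1_{\mathcal E}]\le C/n$.*

**Theorem 7 (Optimization).** *Fix the data, $\lambda\in(0,1]$, $m\ge d^{2J+8k}$, and any symmetric $\mathbf A$ with $\|\mathbf A\|_2\le4$. Then $F(\widehat{\mathbf V})\le1$. With probability at least $1-1/\Gamma$,*
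$$F(\widehat{\mathbf V})\le F(\mathbf V)+\lambda\Omega(\mathbf V)+\Gamma^{-2}\qquad\text{for all }\mathbf V.\tag{10}$$

The gain comes from one number, $\mu\asymp(J/d)^{k/2}$, which appears twice. A rank-one matrix of unit norm, paired with $\mathbf T_k$, represents any chosen degree-$k$ neuron with amplitude $\mu$. The matrix variance of $\mathbf T_k(x)$ is also of order $\mu$, although each individual channel has variance about one. The signal therefore exceeds the noise once $n\gtrsim\log D/\mu$. With variance one, this would require $n\gtrsim\log D/\mu^2$.

## Appendix C. Mathematical Tools

**Gegenbauer polynomials** [2, Chapters 6 and 9]. Put $\nu=d/2-1$, and let $(z)_j$ denote the rising factorial. Write $\mathbb E_t$ for the expectation over $t=u^\top w$ with $w\sim\omega$. Then $G_j=C_j^\nu/C_j^\nu(1)$, where
$$C_j^\nu(t)=\sum_{i\le j/2}\frac{(-1)^i(\nu)_{j-i}}{i!\,(j-2i)!}(2t)^{j-2i},\qquad C_j^\nu(1)=\frac{(2\nu)_j}{j!}.$$
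Moreover,
$$\mathbb E_t\,C_j^\nu(t)^2=\frac{\nu}{j+\nu}C_j^\nu(1),\qquad D_j=\frac{j+\nu}{\nu}C_j^\nu(1).\tag{11}$$
The Funk–Hecke formula reads
$$\int\phi_i(u^\top w)\phi_j(w^\top x)\,d\omega(w)=\mathbb 1_{\{i=j\}}G_j(u^\top x).\tag{12}$$
Dougall's linearization formula states that, for $p\le\min\{\ell,j\}$ and $j'=j+\ell-2p$, the coefficient of $C_{j'}^\nu$ in $C_\ell^\nu C_j^\nu$ is
$$\frac{j'+\nu}{j'+p+\nu}\cdot\frac{(\nu)_p(\nu)_{\ell-p}}{p!\,(\ell-p)!}\cdot\frac{(2\nu+j')_p}{(\nu+j-p)_\ell}\cdot\frac{j'!}{(j-p)!}.\tag{13}$$

For $\ell\le k$, the explicit sum and (11) give
$$D_\ell\asymp d^\ell,\qquad|\phi_\ell(t)|\lesssim(1+\sqrt d\,|t|)^\ell.\tag{14}$$
Clipping therefore acts only where $\sqrt d\,|t|$ exceeds a multiple of $\sqrt{\log d}$, and this multiple grows with $C_\tau$. By (1) and the Cauchy–Schwarz inequality, we can fix $C_\tau$ so that, for every unit $w$ and $\ell\le k$,
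$$\|(\sigma_\ell-\phi_\ell)(w^\top\cdot)\|_P\le d^{-5k},\qquad\|(\sigma_\ell-\phi_\ell)(w^\top\cdot)\|\le d^{-5k}.\tag{15}$$

**Matrix Bernstein inequality** [22]. Let $\mathbf X_i$ be independent, centered, symmetric $D\times D$ matrices with $\|\mathbf X_i\|_2\le b$ and $\|\sum_i\mathbb E\mathbf X_i^2\|_2\le v$. Then $\|\sum_i\mathbf X_i\|_2\le\sqrt{2vs}+2bs/3$ with probability at least $1-2De^{-s}$.

**Contraction with an offset** [18]. Let $\xi_i$ be independent uniform signs, and let $\varphi_i$ be $c$-Lipschitz functions. For arbitrary functions $\beta$ and $z_i$ of a parameter $\theta$,
$$\mathbb E\sup_\theta\Big\{\beta(\theta)+\sum_i\xi_i\varphi_i(z_i(\theta))\Big\}\le\mathbb E\sup_\theta\Big\{\beta(\theta)+c\sum_i\xi_iz_i(\theta)\Big\}.$$

**Hypercontractivity** [7]. Every polynomial $q$ of degree at most $k$ satisfies $\|q\|_{L^4(\omega)}\lesssim\|q\|$.

**Gram matrices** [13]. If $x_1,\dots,x_n$ are i.i.d. from $\omega$ and $n\le d^{k-\delta}$ for a fixed $\delta>0$, then $\|(G_k(x_i^\top x_j))_{i,j}-\mathbf I\|_2\to0$ in probability as $d\to\infty$.

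## Appendix D. More Details about Existing Works

Exchanging running time for a weaker signal or fewer observations is known for random constraint satisfaction [19] and tensor PCA [14, 23]. The matrices $\mathbf T_\ell(x)$ are a continuous counterpart of the Kikuchi matrices in that literature, and we bound them by matrix concentration as in [23]. For single-index models, such a trade-off is discussed in [11, 16], together with low-degree bounds for detection. Those bounds concern one hidden direction. The $n^{-1/2}$ lower bound of Theorem 3 needs a number of directions that grows with $n$.

Barak and Moitra [5] converted refutation bounds into prediction bounds for tensor completion, using the Rademacher complexity of a relaxed nuclear norm. We follow this route. Bach [3] proposed the search for tractable relaxations of the variation norm. Our relaxation is the penalty that weight decay induces in (3).

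Gegenbauer channels were used in [25]. Averaging against the square of a zonal polynomial, as in Theorem 5, is the polynomial kernel technique of [12]. Quadratic parameterizations and the nuclear norm appear in [4, 8, 9, 20], and escape from saddle points by perturbation appears in [15]. The cumulant inequality (16) below is the method of Schramm and Wein [21].

## Appendix E. Detailed Proofs

### E.1. Proofs of the Main Results

**Proof of Theorem 1.** By (4), we have $d^{-k}\le\varepsilon_n^2\le\log^{-k/2}d$. Thus $d^{-k}\le\lambda\le1$ and $\Gamma=H\ge n$, and the algorithm takes $H^{31}$ steps.

Fix $g$. The left side of (5) is at most $4$, so we may assume that $\|g-f^*\|_P\le2$ and $\|g\|_{\mathcal V}\le4/\varepsilon_n^2\le4d^k$. Let $\tilde g$ be given by Theorem 5. It is independent of the data, and its root mean square distance to $g$ is $\mathcal O(d^{-2k})=\mathcal O(1/n)$. Hence
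$$\mathbb EL_n(\tilde g)=L(f^*)+\mathbb E\|\tilde g-f^*\|_P^2\le L(f^*)+\|g-f^*\|_P^2+C/n.$$

On $\mathcal E$, (9) gives a matrix $\mathbf V_g$ with $f(\mathbf V_g,\cdot)=\tilde g$ and $\Omega(\mathbf V_g)\lesssim\|g\|_{\mathcal V}$. Theorem 7 gives $\Omega(\widehat{\mathbf V})\le1/\lambda$. Clipping does not increase the loss. So whenever $\mathcal E$ and (10) hold,
$$L([\widehat f]_1)\le2F(\widehat{\mathbf V})+\Delta_n\le L_n(\tilde g)+4\lambda\Omega(\mathbf V_g)+2\Gamma^{-2}+\Delta_n.$$
The exceptional events have probability $\mathcal O(1/n)$. On them, $L([\widehat f]_1)\le4$ and $\Delta_n\ge-1$, the latter by taking $\mathbf V=0$. Taking expectations, applying Theorem 6 and subtracting $L(f^*)$ proves (5). ∎

**Proof of Corollary 2.** Each ridge function in $f^*$ has norm at most $2$. Expanding it in the $\phi_\ell$ shows that $g=f^*-\Pi_{>k}f^*$ satisfies $\|g\|_{\mathcal V}\le2\sqrt{k+1}$.

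Each ridge function also has squared spherical gradient at most $d$. The eigenvalues of the spherical Laplacian above degree $k$ are at least $(k+1)(k+d-1)\ge kd$. The triangle inequality then gives $\|\Pi_{>k}f^*\|^2\le1/k$.

The label $y$ has bounded sub-Gaussian norm. For a large constant in $b$, the function $f^b=\mathbb E[[y]_b\mid x]$ therefore satisfies $\|f^b-f^*\|\le1/n$. Theorem 1 with comparator $g/b$ yields
$$\mathbb E\|b[\widehat f]_1-f^b\|^2\le\|g-f^b\|^2+Cb\,\varepsilon_n^2+Cb^2/n.$$
The right side is $\mathcal O(1)$, so replacing $f^b$ by $f^*$ on both sides costs $\mathcal O(1/n)$. ∎

**Proof of Theorem 3.** We bound the Bayes risk under the prior
$$f^*(x)=a\sum_{j=1}^r\xi_j\sigma_k(u_j^\top x),\qquad ar\le B,$$
where the signs $\xi_j$ and the directions $u_j$ are independent and uniform.

*Step 1: reduction to cumulants.* Condition on the training inputs, the test point $x_0$ and the auxiliary randomness. Put $z_i=f^*(x_i)\in[-1/2,1/2]$. Since $y_i^2=1$, the prediction at $x_0$ is a multilinear polynomial $p(y)$ of degree at most $J$.

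For $I\subseteq\{1,\dots,n\}$, put $e_I=\mathbb E\,\partial_Ip(z)$, which vanishes for $|I|>J$. Given $f^*$, the variables $y_i-z_i$ are independent and centered, with variances at least $3/4$. Expanding $p$ around $z$ and applying Jensen's inequality gives
$$\mathbb Ep(y)^2\ge\sum_I(3/4)^{|I|}e_I^2.$$
Let $\kappa_I$ be the joint cumulant of $z_0$ and $(z_i)_{i\in I}$. In the moment–cumulant formula for each monomial, group the partitions by the block containing $0$. This gives
$$\mathbb E[z_0p(y)]=\mathbb E[z_0p(z)]=\sum_I\kappa_Ie_I.$$
Completing the square in each $e_I$, and using $\kappa_\emptyset=0$, we obtain
$$\mathbb E(p(y)-z_0)^2\ge\mathbb Ez_0^2-\sum_{1\le|I|\le J}(4/3)^{|I|}\kappa_I^2.\tag{16}$$

*Step 2: size of the cumulants.* Let $\mathfrak m_s$ and $\mathfrak c_s$ be the order-$s$ moment and cumulant functions of the single random neuron $\xi\sigma_k(u^\top\cdot)$, viewed as elements of $L^2(\omega^{\otimes s})$. Cumulants add over independent summands, so
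$$\kappa_I=ra^{|I|+1}\mathfrak c_{|I|+1}(x_0,x_I).$$
By (12), (14) and (15),
$$|\langle\sigma_k(u^\top\cdot),\sigma_k(u'^\top\cdot)\rangle|\lesssim d^{-k/2}(1+\sqrt d\,|u^\top u'|)^k.\tag{17}$$
For independent uniform $u,u'$, the quantity $\|\mathfrak m_s\|^2$ is at most the $s$-th moment of the left side. Since $\sqrt d\,u^\top u'$ is sub-Gaussian,
$$\|\mathfrak m_s\|\le(Cd^{-k/4})^s(s!)^{k/4}.$$

The function $\mathfrak c_s$ is a sum over set partitions $\pi$ of products of moment functions in disjoint variables, with coefficients $\pm(|\pi|-1)!$. Bound these coefficients by $|\pi|!$ and sum over ordered block sizes:
$$\|\mathfrak c_s\|\le\sum_{b\ge1}\ \sum_{\substack{s_1+\dots+s_b=s\\s_i\ge1}}s!\prod_{i=1}^b\frac{\|\mathfrak m_{s_i}\|}{s_i!}\le(2Cd^{-k/4})^s(s!)^{k/4}.$$
The last step uses $k\ge4$, the inequality $\prod_is_i!\le s!$, and the fact that $s$ has $2^{s-1}$ compositions.

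*Step 3: summation.* Average (16) over the inputs. We have $\mathbb Ez_0^2\ge ra^2/2$ and $\binom ns\le n^s/s!$. For $1\le s\le J$, we also have
$$((s+1)!)^{k/2}/s!\le2^{sk/2}J^{(s-1)(k/2-1)}.$$
Hence, for a constant $C_2$, the Bayes risk is at least
$$ra^2\bigg(\frac12-\frac{C_2\,nra^2}{d^k}\sum_{s=1}^J\Big(\frac{C_2\,na^2}{n_J}\Big)^{s-1}\bigg).$$
This is at least $ra^2/4$ provided that $nra^2\le d^k/(8C_2)$ and that either $J=1$ or $na^2\le n_J/(2C_2)$.

For (b), take $r=1$ and $a^2=\min\{B^2,d^k/(8C_2n)\}$. For (a), take
$$a^2=\min\Big\{B^2,\frac{n_J}{8C_2n}\Big\},\qquad r=\Big\lfloor\min\Big\{\frac Ba,\frac{d^k}{8C_2na^2}\Big\}\Big\rfloor.$$
Then $r\ge1$ because $n_J\le d^k$, and so $ra^2\gtrsim\min\{Ba,d^k/n\}$. This proves (a) and (b).

*Step 4: the upper bound.* Replace $\sigma_k$ by $\phi_k$ in a representation of $f^*\in\mathcal F$. The resulting polynomial $g$ has $\|g\|_{\mathcal V}\le B$ and $\|g-f^*\|\le d^{-5k}$. Theorem 1 gives the first claim in (c).

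On $\mathcal E$, the absolute channel coefficients of $\widehat f$ sum to at most $16\gamma_k/\lambda\lesssim d^{3k/2}$. By (15), $\widehat f-f^*$ is therefore within $\mathcal O(d^{-3k})$ of a polynomial $q$ of degree at most $k$. Hypercontractivity and the Paley–Zygmund inequality give
$$\|\min\{|q|,1/2\}\|\gtrsim\min\{\|q\|,1\}.$$
Since $|f^*|\le1/2$, we also have $|[\widehat f]_1-f^*|\ge\min\{|\widehat f-f^*|,1/2\}$. Thus, on $\mathcal E$,
$$\min\{1,\|\widehat f-f^*\|\}\lesssim\|[\widehat f]_1-f^*\|+d^{-3k},$$
which proves the second claim. ∎

**Proof of Theorem 4.** Let $\mathbf X\in\mathbb R^{m\times n}$ have entries $\sigma_k(w_r^\top x_i)$, and put $\mathbf K=\mathbf X^\top\mathbf X/m$. Given the inputs, each entry of $\mathbf K$ has variance at most $\tau^4/m$. By (12) and (15), its mean is within $2d^{-5k}$ of $G_k(x_i^\top x_j)$. Since $n\le d^{k-\delta}$, the Gram matrix result in Section C gives $\mathbf K\succeq\mathbf I/2$ with probability $1-o(1)$.

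On this event, the channel coefficients $\theta=\mathbf X\mathbf K^{-1}y/m$ interpolate the data, and
$$\|\theta\|_1\le\sqrt m\,\|\theta\|_2=\sqrt{y^\top\mathbf K^{-1}y}\le\sqrt{2n}.$$
When $\mathbf A=\mathbf I$, one head realizes these coefficients with $\Omega=\|\theta\|_1/\gamma_k$. Applying (10) to this interpolant and dividing by $\lambda\ge1/\Gamma$ gives
$$\gamma_k\Omega(\widehat{\mathbf V})\le2\sqrt{2n}+1.$$
The left side bounds the sum of the absolute channel coefficients of $\widehat f$.

With probability $1-o(1)$, we have $\max_r\sqrt d\,|w_r^\top u|\lesssim\sqrt{\log m}$. Use (17) for $\ell=k$, and (12) with (15) for $\ell<k$. Every channel then has inner product $\mathcal O((\log m/d)^{k/2})$ with $\sigma_k(u^\top\cdot)$. Consequently,
$$|\langle\widehat f,f^*\rangle|\lesssim B\sqrt n\,(\log m/d)^{k/2}\le Bd^{-\delta/2}=o(\|f^*\|^2).$$
Expanding $\|\widehat f-f^*\|^2$ completes the proof. ∎

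### E.2. Two Lemmas on the Attention Operators

**Lemma 8.** *Let $\ell\le k$ and $j\in\{J,J+1\}$. Put $j'=j$ for even $\ell$ and $j'=j+1$ for odd $\ell$. Then*
$$\mathbb E_t[\phi_j\phi_{j'}G_\ell]\asymp(J/d)^{\ell/2}.$$

**Proof.** Apply (13) with $p=\lfloor\ell/2\rfloor$. Since $k\le J\le d$, its four factors are positive and of orders $1$, $d^\ell$, $d^{p-\ell}$ and $J^{\ell-p}$. Dividing by $C_\ell^\nu(1)\asymp d^\ell$ gives a number of order $(J/d)^{\ell-p}$.

By orthogonality, the desired expectation is this number multiplied by $(\mathbb E_t(C_{j'}^\nu)^2/\mathbb E_t(C_j^\nu)^2)^{1/2}$. By (11), that factor is of order $(d/J)^{(\ell-2p)/2}$. ∎

**Lemma 9.** *For every $\ell\le k$,*
$$\gamma_\ell^2\,\big\|\mathbb E_P\mathbf T_\ell(x)^2\big\|_2\lesssim\chi\,(d/J)^{k/2}.$$

**Proof.** Define $\mathbf T^0(x)$ as $\mathbf T_\ell(x)$ with $\phi_\ell$ in place of $\sigma_\ell$. The symmetric matrix $\mathbb E_\omega\mathbf T^0(x)^2$ commutes with the action of the orthogonal group on $\mathcal H_J\oplus\mathcal H_{J+1}$. The two summands are irreducible and have opposite parity, so the matrix acts on each $\mathcal H_j$ as a scalar $v_j$.

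Take the trace over $\mathcal H_j$. The addition formula and (12) give
$$v_j=\mathbb E_t[G_j\,\psi\,G_\ell]=\sum_{i\in\{J,J+1\}}\sqrt{D_i/D_j}\;\mathbb E_t[\phi_j\phi_iG_\ell].$$
By parity, only $i=j$ contributes for even $\ell$, and only $i\ne j$ contributes for odd $\ell$. By (11), $D_{J+1}/D_J\asymp d/J$. Lemma 8 now gives $v_j\lesssim(J/d)^{\lfloor\ell/2\rfloor}$, so
$$\gamma_\ell^2v_j\lesssim(d/J)^{\lceil\ell/2\rceil}\le(d/J)^{k/2}.$$

Let $z\in\mathbb R^D$ be a unit vector. Each coordinate of $\mathbf T^0(x)z$ belongs to $\mathcal H_\ell$ as a function of $x$. Hence (2) gives $\mathbb E_P\|\mathbf T^0(x)z\|_2^2\le\chi\max_jv_j$. Finally, Bessel's inequality and (15) give
$$\mathbb E_P\|(\mathbf T_\ell-\mathbf T^0)(x)z\|_2^2\le\int(z^\top Y(w))^2\,\|(\sigma_\ell-\phi_\ell)(w^\top\cdot)\|_P^2\,d\omega(w)\le d^{-10k}.$$
Combining the two bounds proves the lemma. ∎

### E.3. Proofs of the Key Technical Results

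**Proof of Theorem 5.** First let $g=\phi_\ell(u^\top\cdot)$. Put $J'=J$ for even $\ell$ and $J'=J+1$ for odd $\ell$, and let $\mu_\ell=\mathbb E_t[\phi_J\phi_{J'}G_\ell]$. Expanding $\phi_J\phi_{J'}$ in the $\phi_i$ and applying (12) gives the identity
$$\int\phi_J(u^\top w)\,\phi_{J'}(u^\top w)\,\phi_\ell(w^\top x)\,d\omega(w)=\mu_\ell\,\phi_\ell(u^\top x).\tag{18}$$

Let $z,z'\in\mathbb R^D$ be the coefficient vectors of $\phi_J(u^\top\cdot)$ and $\phi_{J'}(u^\top\cdot)$. Both are unit vectors. Set $\mathbf M_\ell=zz'^\top/(\gamma_\ell\mu_\ell)$, and set the other matrices to zero. Lemma 8 gives $\|\mathbf M_\ell\|_*\lesssim1$.

Since $\mathbb E_t|\phi_J\phi_{J'}|\le1$, Minkowski's inequality, (15) and (18) give
$$\|\gamma_\ell\langle\mathbf M_\ell,\mathbf T_\ell(\cdot)\rangle-g\|_P\le d^{-5k}/\mu_\ell\lesssim d^{-4k}.$$
By (6), replacing $\mathbf T_\ell$ by $\widehat{\mathbf T}_\ell$ adds a root mean square error of order at most $d^{k/2}d^{-7k/2}=d^{-3k}$.

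For a general $g$, choose a representation with $\sum_j|c_j|\le2\|g\|_{\mathcal V}$ and add the matrices of its terms. ∎

**Proof of Theorem 6.** Let $\xi_i$ be independent uniform signs, and define
$$\Xi=\max_\ell\Big\|\frac{\gamma_\ell}n\sum_i\xi_i\mathbf T_\ell(x_i)\Big\|_2,\qquad\Xi'=\sum_\ell\Big\|\frac{\gamma_\ell}n\sum_i\xi_i(\widehat{\mathbf T}_\ell-\mathbf T_\ell)(x_i)\Big\|_{\rm F}.$$
By (6), $\mathbb E\Xi'\lesssim d^{-3k}$.

Apply the matrix Bernstein inequality with Lemma 9 and $s=\log(2D)+5k\log d\lesssim J\log d$. With probability at least $1-(k+1)d^{-5k}$,
$$\Xi\lesssim\varepsilon_n^2+\tau\varepsilon_n^4\lesssim\varepsilon_n^2,$$
where the last step uses (4). Choose $C_1$ so that $32\,\Xi\le\lambda$ on this event. In all cases, $\Xi\le\tau d^{k/2}$.

Condition on $\mathbf W$ and $\mathbf Q$ in $\mathcal E$. The map $z\mapsto([z]_1-y)^2$ is $4$-Lipschitz. Symmetrization and contraction with an offset, followed by (7) and (8), give
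$$\mathbb E\Delta_n\le2\,\mathbb E\sup_{\Omega(\mathbf V)\le1/\lambda}\Big\{\frac4n\sum_i\xi_if(\mathbf V,x_i)-\lambda\Omega(\mathbf V)\Big\}\le\frac2\lambda\,\mathbb E\big(32\,\Xi+32\,\Xi'-\lambda\big)_+.$$
Average over $\mathbf W$ and $\mathbf Q$, and use $1/\lambda\le d^k$. Then
$$\mathbb E[\Delta_n\mathbb 1_{\mathcal E}]\lesssim d^k\big(\tau d^{k/2}d^{-5k}+d^{-3k}\big)\lesssim d^{-2k}\le1/n.\qquad∎$$

**Proof of Theorem 7.** We can write $f(\mathbf V,x_i)=\frac12\operatorname{tr}(\mathbf V^\top\boldsymbol\Phi_i\mathbf V)$, where $\boldsymbol\Phi_i$ is symmetric and $\|\boldsymbol\Phi_i\|_2\le16\tau\gamma_k\le\Gamma$. Hence $F$ is a convex function of $\mathbf V\mathbf V^\top$, and
$$\nabla F(\mathbf V)=\mathbf Z(\mathbf V)\mathbf V,\qquad\mathbf Z(\mathbf V)=\lambda\mathbf I+\frac1n\sum_i\big(f(\mathbf V,x_i)-y_i\big)\boldsymbol\Phi_i.$$

*Step 1: descent.* On the ball $\|\mathbf V\|_{\rm F}\le\Gamma$, we have $\|\mathbf Z\|_2\le2\Gamma^4$, and $\mathbf Z$ is $\Gamma^3$-Lipschitz from the Frobenius norm to the operator norm. Thus, on this ball, $\|\nabla F\|_{\rm F}\le2\Gamma^5$ and $\nabla F$ is $3\Gamma^4$-Lipschitz.

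If $F(\mathbf V)\le1$, then $\|\mathbf V\|_{\rm F}\le\sqrt{2\Gamma}$, so the next gradient step or perturbation stays in the ball. A gradient step decreases $F$ by at least $\eta\|\nabla F\|_{\rm F}^2/2$. A perturbation has Frobenius norm at most $\Gamma^{-32}$, so all perturbations together increase $F$ by at most $2\Gamma^{-3}$. Since $F(0)\le1/2$, induction gives $F\le1$ throughout training.

*Step 2: invertibility.* Consider $\mathbf V$ just after a perturbation, and condition on all of its columns but one. A unit vector orthogonal to those columns has a coordinate of size at least $H^{-1/2}$. The remaining column is therefore within distance $t$ of their span with probability at most $\sqrt H\,\Gamma^{33}t$.

The row norms of $\mathbf V^{-1}$ are the reciprocals of these distances. A union bound over columns and rounds shows that, except with probability $\Gamma^{59}e^{-\Gamma/5}\le1/\Gamma$,
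$$\|\mathbf V^{-1}\|_2\le e^{\Gamma/5}\quad\text{after every perturbation.}\tag{19}$$
We assume (19) from now on.

*Step 3: a round with little progress.* The gradient steps decrease $F$ by less than one in total. So in some round they decrease it by at most $\Gamma^{-24}$. Denote the iterates of this round by $\mathbf V_0,\dots,\mathbf V_T$, starting just after its perturbation, and put $\mathbf Z_t=\mathbf Z(\mathbf V_t)$. Step 1 and the Cauchy–Schwarz inequality give
$$\|\nabla F(\mathbf V_0)\|_{\rm F}\le\Gamma^{-9},\qquad\|\mathbf V_t-\mathbf V_0\|_{\rm F}\le\sqrt{2\eta T\,\Gamma^{-24}},\qquad\|\mathbf Z_t-\mathbf Z_0\|_2\le2\Gamma^{-8}.$$

We claim that $\mathbf Z_0\succeq-\lambda\mathbf I$. Otherwise, let $z_0$ be a unit eigenvector of $\mathbf Z_0$ with eigenvalue below $-\lambda$, and set $z_{t+1}=(\mathbf I-\eta\mathbf Z_t)z_t$.

Multiplication by $\mathbf I-\eta\mathbf Z_0\succeq\mathbf I/2$ cannot increase the Rayleigh quotient of $\mathbf Z_0$, because it gives more weight to smaller eigenvalues. Using $\mathbf Z_t$ in place of $\mathbf Z_0$ changes the normalized result by at most $8\eta\Gamma^{-8}$, and hence changes the quotient by at most $32\eta\Gamma^{-4}$. Since $\eta T=\Gamma^2$ and $\lambda\ge1/\Gamma$, for all $t\le T$,
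$$\frac{z_t^\top\mathbf Z_tz_t}{\|z_t\|_2^2}\le-\lambda+32\Gamma^{-2}+2\Gamma^{-8}\le-\frac\lambda2.$$
It follows that $\|z_{t+1}\|_2\ge(1+\eta\lambda/2)\|z_t\|_2$, and so $\|z_T\|_2\ge e^{\Gamma/4}$.

On the other hand, $\mathbf V_{t+1}=(\mathbf I-\eta\mathbf Z_t)\mathbf V_t$ implies that $z_T=\mathbf V_T\mathbf V_0^{-1}z_0$. By (19), $\|z_T\|_2\le\Gamma e^{\Gamma/5}$. This contradiction proves the claim.

*Step 4: convexity.* For every $\mathbf V$, convexity in $\mathbf V\mathbf V^\top$ gives
$$F(\mathbf V)\ge F(\mathbf V_0)+\tfrac12\langle\mathbf Z_0,\mathbf V\mathbf V^\top\rangle-\tfrac12\langle\nabla F(\mathbf V_0),\mathbf V_0\rangle\ge F(\mathbf V_0)-\lambda\Omega(\mathbf V)-\Gamma^{-8}.$$
By Step 1, $F(\widehat{\mathbf V})\le F(\mathbf V_0)+2\Gamma^{-3}$. The two inequalities imply (10). ∎
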